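# Diffusion Estimation With Missing Data at Unknown Positions: Removing the Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In surveys and sensor records, missing entries of a regression vector are often replaced by unrelated values, with no record of where this happened. Gholami, Jansson, Ström and Sayed proposed a diffusion strategy for such data. Their analysis is approximate and needs uncorrelated regressor entries and small measurement noise. It predicts a mean-square deviation (MSD) that stays positive as the noise vanishes. We construct a diffusion strategy without this floor. Each agent knows only the probability that an entry is missing. For arbitrarily dependent regressor entries and any noise level, we prove global mean-square stability and find the small step-size MSD, accounting for every estimated parameter. For smooth regressor densities and small noise, this MSD is proportional to the noise power, and the convergence rate is unchanged. For Gaussian data and a model with no zero entry, the small-noise constant is optimal: after time averaging, every agent approaches the Cramér–Rao bound of a fusion center that is told all missing positions.

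## I. Introduction

A respondent who does not wish to answer a question may enter an arbitrary value, and a data curator may fill a gap without flagging it. The analyst then receives records that look complete but are not. When the records arrive continuously at sites that cannot pool them, the sites need an adaptive method that exchanges only estimates.

Gholami, Jansson, Ström and Sayed [1] addressed this problem with a modified adapt-then-combine (mATC) strategy, which subtracts a quadratic penalty from the mean-square cost. Related corrections for additive input noise appear in [2], [3]. The performance analysis in [2] takes the input noise variances as known, and the one in [1] treats their estimates through long-term approximations. In both, the MSD contains a term that grows with the size of the unknown vector and does not decrease with the measurement noise.

More is understood when the missing positions are observed [4]–[7]. In particular, [5] notes that discarding the incomplete records removes the dependence on the size of the unknown vector. This option is unavailable when the positions are hidden. Hidden positions with replacement by zeros are treated in [8], and robust methods for contaminated entries are surveyed in [9].

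In this work we show that a network can match the small-noise performance of discarding the incomplete records, without knowing which records they are. We know of no earlier result of this kind for an unknown replacement distribution. We improve the performance result of [1] in three ways.

1. Theorem 1 gives the bias and MSD of a fully adaptive recursion, with proved remainders. It needs neither a diagonal covariance nor small noise, and it covers every missing probability $p<1$.
2. Theorem 2 removes the floor. The gain over the MSD predicted in [1] grows linearly with the signal-to-noise ratio.
3. Theorem 3 shows that, for Gaussian data, revealing the missing positions cannot improve the resulting small-noise constant.

Several ingredients are borrowed. Corrected scores are classical [10], and the factorization of exponentials over corrupted coordinates is used in [11]. Trigonometric regression scores appear in [12], and the reweighting of monomials in [4], [7]. Cumulant equations for errors in variables go back to Geary [13]. Under additive errors they give no information about Gaussian regressors [14], [15], whereas the equations derived here work for every regressor distribution. The network argument uses the Perron-vector decomposition described in [16].

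**Notation.** Regressors are row vectors and other vectors are columns. We write $\iota=\sqrt{-1}$, $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$, and $X^\dagger$ for the pseudoinverse. Symmetric matrices are compared in the semidefinite order. The positive constants $C$ and $\epsilon$ may change from line to line. We drop agent and time indices when discussing one agent.

## II. Problem Statement

Agent $k\in\{1,\dots,N\}$ observes $z_{k,i}=(x_{k,i},d_k(i))$, where

$$
d_k(i)=u_{k,i}w^o+v_k(i),\qquad x_{k,i}=u_{k,i}(I_M-F_{k,i})+\xi_{k,i}F_{k,i}. \tag{1}
$$

The vector $w^o\in\mathbb R^M$ is unknown and nonzero. The mask $F=\operatorname{diag}\{f_1,\dots,f_M\}$ is not observed. Its entries are Bernoulli variables with known mean $p<1$, and we set $q=1-p$.

**Assumption 1.** The data are independent across agents and i.i.d. over time. At each agent, the vector $u$, the noise $v$, the $M$ mask entries and the $M$ entries of $\xi$ are mutually independent. The variables $u,v,\xi$ are real, with zero means and finite moments of all orders. Moreover, $R_{u,k}=\mathbb Eu^Tu>0$, $\sigma_{v,k}^2=\mathbb Ev^2>0$, and the entries of $\xi$ have a common variance $\sigma_{\xi,k}^2\ge0$. ∎

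The distributions are unknown and may differ between agents.

The agents combine their neighbors' estimates through a primitive left-stochastic matrix $A=[a_{\ell k}]$. Let $A\pi=\pi$ with $\mathbf 1^T\pi=1$. The step-sizes are $\mu_k=\mu\tau_k$, with fixed $\tau_k>0$. For covariance matrices $\Gamma_1,\dots,\Gamma_N$, define

$$
\rho_k=\pi_k\tau_k,\qquad H=q\sum_k\rho_kR_{u,k},\qquad
\mathcal E(\Gamma)=\frac12\operatorname{Tr}\Big(H^{-1}\sum_k\rho_k^2\Gamma_k\Big). \tag{2}
$$

Also let $\mathcal A=A\otimes I_M$, $\mathcal M=\operatorname{diag}\{\mu_kI_M\}$ and $\mathcal R=\operatorname{diag}\{R_{u,k}\}$.

For diagonal $R_{u,k}$, the analysis in [1] predicts that the mean error of mATC is propagated by

$$
\mathcal B=\mathcal A^T(I-q\mathcal M\mathcal R). \tag{3}
$$

To first order in $\mu$, its MSD expression equals $\mu\mathcal E(\Gamma^{\rm mATC})$, where

$$
\Gamma_k^{\rm mATC}=\sigma_{v,k}^2\,\mathbb Ex^Tx+Z_k,\qquad Z_k=\operatorname{cov}\big(x^T(u-x)w^o\big). \tag{4}
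$$

The matrix $Z_k$ does not depend on the measurement noise, so it acts as a floor. It is nonzero when $p\sigma_{\xi,k}^2>0$, because the random vector in (4) vanishes with positive probability but has mean $-p\sigma_{\xi,k}^2w^o$.

**Remark 1.** The estimator of $\sigma_\xi^2$ in [1] is undefined at $p=1/2$. It also neglects the term $q\sigma_v^2/[p(1-2p)\|w^o\|^2]$, which does not decrease with the step-size. An agent cannot repair this using its second-order moments alone: for $M=1$ there are three such moments and four unknowns.

## III. Adaptive Distributed Strategy

In this section we write $R=R_{u,k}$, $r=Rw^o$ and $\lambda^o=p\sigma_\xi^2/q$.

### A. Choice of the Update Direction

Fix an integer $L\ge1$. For $\sigma>0$, define

$$
\Omega_\sigma=\Big\{\frac{L+m}{2L^{5/4}\sigma}:m=1,\dots,L\Big\},\qquad
\psi_\sigma(e)=\frac1L\sum_{\omega\in\Omega_\sigma}\frac{\sin\omega e}{\omega}. \tag{5}
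$$

A complete record has a residual of order $\sigma_v$, and $\psi_{\sigma_v}$ leaves it almost unchanged. An incomplete record has a much larger residual, for which the sinusoids mostly cancel. Since $\frac12L^{-1/4}\le\omega\sigma\le L^{-1/4}$ on $\Omega_\sigma$,

$$
c_\psi:=\mathbb E\psi'_{\sigma_v}(v)\in\big[1-\tfrac12L^{-1/2},\,1\big]. \tag{6}
$$

We would like to update along $u^T\psi_\sigma(d-uw)$, but $u$ is not observed. For each coordinate and each frequency, introduce complex corrections $\alpha_j,\beta_j$, and collect them all in a vector $\nu$. Put

$$
X_j=\frac{e^{-\iota\omega w_jx_j}-\alpha_j}{q},\qquad
Y_j=\frac{x_je^{-\iota\omega w_jx_j}-\beta_j}{q},
$$

and define a vector $g$ and a scalar $h$ by

$$
\begin{aligned}
g_j(z;w,\sigma,\nu)&=\frac1L\sum_{\omega\in\Omega_\sigma}\frac1\omega\operatorname{Im}\Big(e^{\iota\omega d}\,Y_j\prod_{l\ne j}X_l\Big),\\
h(z;w,\sigma,\nu)&=\frac1L\sum_{\omega\in\Omega_\sigma}\operatorname{Re}\Big(e^{\iota\omega d}\prod_lX_l\Big).
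\end{aligned} \tag{7}
$$

Let $\nu^\star(w,\sigma)$ denote the choice

$$
\alpha_j=p\,\mathbb Ee^{-\iota\omega w_j\xi_j},\qquad \beta_j=p\,\mathbb E\,\xi_je^{-\iota\omega w_j\xi_j}.
$$

Given $(u,d)$, the entries of $x$ are independent. With $\nu=\nu^\star$, the conditional means of $X_j$ and $Y_j$ are $e^{-\iota\omega w_ju_j}$ and $u_je^{-\iota\omega w_ju_j}$. Therefore, for $\nu=\nu^\star(w,\sigma)$,

$$
\mathbb Eg=\mathbb E\,u^T\psi_\sigma(d-uw),\qquad \mathbb Eh=\mathbb E\,\psi_\sigma'(d-uw). \tag{8}
$$

The first mean vanishes at $w=w^o$ for every $\sigma$. Its derivative in $w$ at $(w^o,\sigma_v)$ is $-c_\psi R$.

### B. Estimation of the Regularization Parameter

To use (7), an agent needs rough estimates of $w^o$, $\lambda^o$ and $\sigma_v$. We obtain them from fourth-order moments.

Set $u_0=d$. Let $\Sigma_{ab}$ and $\kappa_{abce}$ be the covariances and fourth cumulants of $(u_0,\dots,u_M)$. In this subsection, $a,b,c,e$ range over $\{0,\dots,M\}$ and $j,l,m$ over $\{1,\dots,M\}$.

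For a set $S$ of coordinates and exponents $n_j\ge1$, model (1) gives

$$
q^{-|S|}\,\mathbb E\Big[d^{n_0}\prod_{j\in S}x_j^{n_j}\Big]
=\mathbb E\Big[d^{n_0}\prod_{j\in S}\Big(u_j^{n_j}+\frac pq\,\mathbb E\xi_j^{n_j}\Big)\Big]. \tag{9}
$$

Denote the observable left-hand sides of degrees two and four by $\Sigma^\circ_{ab}$ and $m^\circ_{abce}$, and set

$$
\kappa^\circ_{abce}=m^\circ_{abce}-\Sigma^\circ_{ab}\Sigma^\circ_{ce}-\Sigma^\circ_{ac}\Sigma^\circ_{be}-\Sigma^\circ_{ae}\Sigma^\circ_{bc}.
$$

By (9), $\Sigma^\circ$ agrees with $\Sigma$, except that its regressor block is $R^\circ=R+\lambda^oI$. Substitution also gives

$$
\begin{aligned}
\kappa^\circ_{abce}&=\kappa_{abce}&&\text{if no nonzero index occurs more than twice},\\
\kappa^\circ_{jjja}&=\kappa_{jjja}-3\lambda^o\Sigma_{ja}&&\text{if }a\ne j.
\end{aligned} \tag{10}
$$

Indeed, a single repeated nonzero index, as in $jjab$, adds $\lambda^o\Sigma_{ab}$ to both the moment and the subtracted products. The pattern $jjll$ adds $\lambda^o(R_{jj}+R_{ll})+(\lambda^o)^2$ to both. For $jjja$ the moment is unchanged, since $\mathbb Eu_a=0$, while the products increase by $3\lambda^o\Sigma_{ja}$.

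Let $P_{abc}(w)=\kappa^\circ_{abc0}-\sum_l\kappa^\circ_{abcl}w_l$, and consider the equations

$$
\begin{aligned}
&P_{jja}(w)=3\Sigma^\circ_{ja}(R^\circ w-r)_j&&(a\ne j),\\
&P_{jlm}(w)=P_{jl0}(w)=P_{j00}(w)=0&&(\text{distinct nonzero indices}).
\end{aligned} \tag{11}
$$

This is a linear system $Kw=y$ with observable coefficients. It may be rank deficient, but it always determines the signal power $r^Tw^o$.

**Lemma 1.** We have $Kw^o=y$. If $K\delta=0$, then $r^T\delta=0$.

*Proof.* A joint cumulant with one argument $v$, one argument $u_j$, and the others among $u_0,\dots,u_M$ vanishes by independence and multilinearity. Hence

$$
\kappa_{jab0}=\sum_l\kappa_{jabl}w^o_l. \tag{12}
$$

Together with (10) and $R^\circ w^o-r=\lambda^ow^o$, this proves $Kw^o=y$.

Now suppose $K\delta=0$, and put $\kappa^\delta_{abc}=\sum_l\kappa_{abcl}\delta_l$. The terms containing $\lambda^o$ cancel in the homogeneous form of (11), which becomes

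$$
\kappa^\delta_{jja}=-3\Sigma_{ja}(R\delta)_j,\qquad
\kappa^\delta_{jlm}=\kappa^\delta_{jl0}=\kappa^\delta_{j00}=0.
$$

By (12), $\kappa^\delta_{ab0}=\sum_m\kappa^\delta_{abm}w_m^o$. With $s_j=w_j^o(R\delta)_j$, it follows that

$$
\begin{aligned}
0&=\kappa^\delta_{j00}=w_j^o\kappa^\delta_{jj0}=-3r_js_j,\\
0&=\kappa^\delta_{jl0}=w_j^o\kappa^\delta_{jjl}+w_l^o\kappa^\delta_{llj}=-3R_{jl}(s_j+s_l)\qquad(j\ne l).
\end{aligned}
$$

Suppose $S=\{j:s_j\ne0\}$ is nonempty. The first identity gives $r_S=0$. The second gives $R_{jl}=0$ for $j\in S$ and $l\notin S$. Thus $R_{SS}w_S^o=r_S=0$, so $w_S^o=0$, contradicting the definition of $S$. Therefore $r^T\delta=\sum_js_j=0$. ∎

Given $n$ samples, replace the moments in (9) by sample averages, and mark the resulting quantities with hats. Compute

$$
\begin{aligned}
w^{(0)}&=(\hat K^T\hat K+n^{-1}I)^{-1}\hat K^T\hat y,\\
\lambda^{(1)}&=\lambda_{\min}\Big(\hat R^\circ-\frac{\hat r\hat r^T}{\hat r^Tw^{(0)}}\Big),\qquad
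w^{(1)}=(\hat R^\circ-\lambda^{(1)}I)^{-1}\hat r.
\end{aligned} \tag{13}
$$

Write $\theta=\operatorname{col}\{w,\lambda\}$ and $G(\theta)=\operatorname{col}\{Kw-y,\ (R^\circ-\lambda I)w-r\}$. One Gauss–Newton step completes the preliminary estimates:

$$
\begin{aligned}
\hat\theta&=\operatorname{col}\{\hat w,\hat\lambda\}=\theta^{(1)}-[\nabla\hat G(\theta^{(1)})]^\dagger\hat G(\theta^{(1)}),\\
\hat R&=\hat R^\circ-\hat\lambda I,\qquad \hat\sigma^2=\hat\Sigma^\circ_{00}-\hat r^T\hat w.
\end{aligned} \tag{14}
$$

### C. Estimation of the Corrections

The vector $\nu^\star$ depends on the unknown distribution of $\xi$, but it can be estimated by a sample average. Let

$$
e_j=d-w_jx_j-q^{-1}\sum_{l\ne j}w_lx_l .
$$

For $l\ne j$, the conditional mean of $x_l/q$ given $(u,v,x_j)$ is $u_l$. Splitting according to $f_j$ then gives, for any function $\varphi$ of polynomial growth,

$$
\mathbb E[\varphi(x_j)e_j]=q\,\mathbb E[\varphi(u_j)u]\,(w^o-w)-p\,w_j\,\mathbb E[\xi_j\varphi(\xi_j)]. \tag{15}
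$$

Define $\chi_j(x)=\iota\int_0^\omega e^{-\iota sw_jx}\,ds$. Then $|\chi_j|\le\omega$ and $w_jx\chi_j(x)=1-e^{-\iota\omega w_jx}$. Let $V(z;\theta,\sigma)$ be the vector whose entries in the positions of $\alpha_j$ and $\beta_j$ are, respectively,

$$
p+\chi_j(x_j)e_j,\qquad x_j\big(\chi_j(x_j)-\iota\omega\big)e_j-\iota\omega q\lambda w_j. \tag{16}
$$

Applying (15) to each entry yields

$$
\mathbb EV(z;\theta,\sigma)=\nu^\star(w,\sigma)+D(w,\sigma)(\theta^o-\theta), \tag{17}
$$

where $\theta^o=\operatorname{col}\{w^o,\lambda^o\}$ and the corresponding rows of $D$ are

$$
q\big[\ \mathbb E\chi_j(u_j)u,\ \ 0\ \big],\qquad
q\big[\ \mathbb E\,u_j(\chi_j(u_j)-\iota\omega)u,\ \ \iota\omega w_j\ \big]. \tag{18}
$$

We can now list the strategy. Divide time into blocks of length $n=\lceil\mu^{-2/3}\rceil$, with block $t$ starting at time $tn$. Let $\hat{\mathbb E}_t$ denote the average over an agent's samples in block $t$. Blocks $-3,-2,-1$ are used only for start-up.

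> **Algorithm 1: Sinusoidal diffusion strategy (agent $k$, block $t\ge0$)**
>
> 1. From block $t-3$, compute $\hat\theta,\hat R,\hat\sigma$ by (13)–(14).
> 2. Set $\hat\nu=\hat{\mathbb E}_{t-2}V(z;\hat\theta,\hat\sigma)$.
> 3. Set $\hat c=\hat{\mathbb E}_{t-1}h(z;\hat w,\hat\sigma,\hat\nu)$.
> 4. Accept these estimates if they are well defined, $\hat\sigma^2>0$, $\hat c\ge1/4$, $0\le\mu_kq\hat R\le I$, and no entry of $\hat w,\hat R,\hat\sigma,\hat\nu$ exceeds $n$ in modulus.
> 5. At each time $i$ in block $t$, compute
> $$
> \begin{aligned}
> \phi_{k,i}&=w_{k,i-1}+\mu_kq\Big[\hat c^{-1}g(z_{k,i};\hat w,\hat\sigma,\hat\nu)-\hat R\,(w_{k,i-1}-\hat w)\Big],\\
> w_{k,i}&=\sum_\ell a_{\ell k}\phi_{\ell,i}.
> \end{aligned}
> $$
> If the estimates were rejected, use $\phi_{k,i}=w_{k,i-1}$ instead.

Steps 1–3 are running sums, so no raw data are stored. The cost is $O(M^4+LM)$ per sample, plus (13)–(14) once per block. Only the vectors $\phi_{k,i}$ are exchanged. The blocks are much shorter than the filter memory $1/\mu$, so the gain established below does not come from a longer memory.

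## IV. Performance Analysis

Assumption 1 holds throughout. In Sections IV-A to IV-C, constants may depend on the data distributions, $A$, $\{\tau_k\}$ and $L$. They do not depend on $\mu$, on time, or on the deterministic initial condition.

### A. Error Dynamics

Let $\tilde w_{k,i}=w^o-w_{k,i}$. On accepted blocks put

$$
\hat R_{k,i}=\hat R,\qquad
\eta_{k,i}=q\big[\hat c^{-1}g(z_{k,i};\hat w,\hat\sigma,\hat\nu)+\hat R(\hat w-w^o)\big].
$$

On rejected blocks set both to zero. Stacking over the agents gives the exact recursion

$$
\tilde w_i=\hat{\mathcal B}_i\tilde w_{i-1}-\mathcal A^T\mathcal M\eta_i,\qquad
\hat{\mathcal B}_i=\mathcal A^T\big(I-q\mathcal M\operatorname{diag}\{\hat R_{k,i}\}\big). \tag{19}
$$

### B. Expansion of the Local Estimates

Write $X=O_*(b_n)$ if there are events $\mathcal G_n$, on which $X$ is defined, such that for every $s\ge1$,

$$
\mathbb P(\mathcal G_n^c)=O(n^{-s}),\qquad \|X\mathbf 1_{\mathcal G_n}\|_{L^s}=O(b_n).
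$$

These orders multiply, by Hölder's inequality. By Markov's inequality, an $O_*(n^{-1/2})$ quantity may be confined to any fixed neighborhood of zero, so local Taylor expansions apply.

We use the following consequence of Burkholder's inequality for martingale differences $X_j$:

$$
\Big\|\sum_jX_j\Big\|_{L^s}^2\le C_s\sum_j\|X_j\|_{L^s}^2,\qquad s\ge2. \tag{20}
$$

In particular, sample moments have error $O_*(n^{-1/2})$.

Suppose next that $\varphi(z;a)$ is smooth in $a$, and that it and its derivatives are bounded by polynomials in $\|z\|$, uniformly near $a^o$. If $\hat a=a^o+O_*(n^{-1/2})$ is independent of block $t$, then conditioning on $\hat a$ and using (20) gives

$$
(\hat{\mathbb E}_t-\mathbb E_z)\,\varphi(z;\hat a)=(\hat{\mathbb E}_t-\mathbb E_z)\,\varphi(z;a^o)+O_*(n^{-1}). \tag{21}
$$

Here $\mathbb E_z$ integrates over a fresh sample. The functions $g,h,V$ satisfy these conditions.

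**Lemma 2.** There is a zero-mean polynomial $\zeta(z)$ of degree at most four such that

$$
\hat\theta=\theta^o+\hat{\mathbb E}_{t-3}\zeta+O_*(n^{-1}).
$$

Consequently, $\hat R-R$ and $\hat\sigma-\sigma_v$ are $O_*(n^{-1/2})$.

*Proof.* The vector $w^{(0)}$ minimizes $\|\hat Kw-\hat y\|^2+\|w\|^2/n$. At $w^o$ this cost is $O_*(n^{-1})$. Hence $w^{(0)}=O_*(1)$ and $K(w^{(0)}-w^o)=O_*(n^{-1/2})$. By Lemma 1, $r$ lies in the range of $K^T$, so

$$
\hat r^Tw^{(0)}=r^Tw^o+O_*(n^{-1/2}).
$$

We have $r^Tw^o>0$. The matrix $R-rr^T/(r^Tw^o)$ is nonnegative definite by Cauchy–Schwarz, and it annihilates $w^o$. The smallest eigenvalue of $R^\circ-rr^T/(r^Tw^o)$ is therefore $\lambda^o$. Weyl's inequality and (13) give $\theta^{(1)}-\theta^o=O_*(n^{-1/2})$.

The Jacobian $\nabla G(\theta^o)$ maps $(\delta,\delta')$ to $(K\delta,\ R\delta-\delta'w^o)$. If this image is zero, Lemma 1 gives $0=r^T\delta=\delta'\|w^o\|^2$, so $\delta'=0$ and $\delta=0$. The Jacobian thus has full column rank. Since $\hat G$ is quadratic,

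$$
\hat G(\theta^{(1)})=\hat G(\theta^o)+\nabla\hat G(\theta^{(1)})(\theta^{(1)}-\theta^o)+O_*(n^{-1}).
$$

Also $G(\theta^o)=0$, so $\hat G(\theta^o)=O_*(n^{-1/2})$. Substitution in (14) gives

$$
\hat\theta-\theta^o=-[\nabla G(\theta^o)]^\dagger\hat G(\theta^o)+O_*(n^{-1}). \tag{22}
$$

Finally, $\hat G(\theta^o)$ is a polynomial in sample moments of degree at most four. Linearizing it about the true moments defines $\zeta$. ∎

Let $\nu^o=\nu^\star(w^o,\sigma_v)$, and let $g^o,V^o,D^o$ denote $g,V,D$ at the true parameters. Let $\Lambda$ be the real-linear derivative of $\nu\mapsto\mathbb Eg(z;w^o,\sigma_v,\nu)$ at $\nu^o$. Define three zero-mean functions of one sample:

$$
\gamma^{(0)}=\frac q{c_\psi}g^o,\qquad
\gamma^{(2)}=\frac q{c_\psi}\Lambda(V^o-\nu^o),\qquad
\gamma^{(3)}=-\frac q{c_\psi}\Lambda(D^o\zeta).
$$

For agent $k$, set

$$
\gamma_k=\gamma^{(0)}+\gamma^{(2)}+\gamma^{(3)},\qquad \Gamma_k=\mathbb E\gamma_k\gamma_k^T. \tag{23}
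$$

**Lemma 3.** For $i$ in block $t$, the following hold in every $L^s$:

$$
\begin{aligned}
\hat R_{k,i}&=R_{u,k}+O(n^{-1/2}),\\
\eta_{k,i}&=\gamma^{(0)}(z_{k,i})+\hat{\mathbb E}_{t-2}\gamma^{(2)}+\hat{\mathbb E}_{t-3}\gamma^{(3)}+\Delta_{k,i}+O(n^{-1}).
\end{aligned} \tag{24}
$$

Here $\Delta_{k,i}$ is a martingale difference sequence of order $O(n^{-1/2})$. The rejection probability is $O(n^{-s})$ for every $s$.

*Proof.* By (17), (21) and Lemma 2,

$$
\hat\nu-\nu^\star(\hat w,\hat\sigma)=\hat{\mathbb E}_{t-2}(V^o-\nu^o)-D^o\hat{\mathbb E}_{t-3}\zeta+O_*(n^{-1}).
$$

In particular, $\hat\nu-\nu^o=O_*(n^{-1/2})$, and (8) and (21) give $\hat c-c_\psi=O_*(n^{-1/2})$. With (6), this proves the bound on the rejection probability.

Expanding first in $\nu$, and then using (8), we obtain

$$
\mathbb E_z\,g(z;\hat w,\hat\sigma,\hat\nu)=-c_\psi R(\hat w-w^o)+\Lambda\big(\hat\nu-\nu^\star(\hat w,\hat\sigma)\big)+O_*(n^{-1}).
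$$

There is no linear term in $\hat\sigma-\sigma_v$, because the first mean in (8) vanishes at $w^o$ for every $\sigma$. In the conditional mean of $\eta_{k,i}$ given the past, the first term above cancels $q\hat R(\hat w-w^o)$ up to $O_*(n^{-1})$. What remains is the two block averages in (24).

Set $\Delta_{k,i}=\eta_{k,i}-\mathbb E[\eta_{k,i}\mid\text{past}]-\gamma^{(0)}(z_{k,i})$. This is a martingale difference, and it is $O_*(n^{-1/2})$ by the smoothness of $g$.

Finally, Step 4 ensures that $\|\hat R_{k,i}\|$ and $\|\eta_{k,i}\|$ never exceed $Cn^{M+2}(1+\|x_{k,i}\|)$. The exceptional events therefore contribute less than any negative power of $n$, and the $O_*$ bounds hold in $L^s$. ∎

### C. Mean and Mean-Square Analysis

Let $Q=I-\mu H$ and $\bar\gamma_i=\sum_k\rho_k\gamma_k(z_{k,i})$. The vectors $\bar\gamma_i$ are i.i.d., with zero mean and covariance $\bar\Gamma=\sum_k\rho_k^2\Gamma_k$.

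**Theorem 1.** For all sufficiently small $\mu$, every initial condition, every agent $k$ and every $i\ge0$,

$$
\Big\|\tilde w_{k,i}-[\mathcal B^{i+1}\tilde w_{-1}]_k+\mu\sum_{j=0}^iQ^j\bar\gamma_{i-j}\Big\|_{L^2}
\le C\mu^{2/3}+C\mu^{1/3}e^{-\epsilon\mu i}\|\tilde w_{-1}\|. \tag{25}
$$

In particular, Algorithm 1 is mean-square stable, its transient is governed to leading order by (3), and

$$
\limsup_{i\to\infty}\|\mathbb E\tilde w_{k,i}\|\le C\mu^{2/3},\qquad
\limsup_{i\to\infty}\Big|\mathbb E\|\tilde w_{k,i}\|^2-\mu\mathcal E(\Gamma)\Big|\le C\mu^{7/6}. \tag{26}
$$

*Proof.* We use the block maximum norm for network quantities. In this norm, $\|\mathcal A^T\|=1$ and $\|\mathcal B\|\le1-\epsilon\mu$.

*Step 1: deterministic products.* Let $\mathcal P=\mathbf 1\pi^T\otimes I$ and $\mathcal X_j=\mathcal B^j\mathcal A^T$. Then

$$
\mathcal X_j=(\mathcal A^T)^{j+1}-q\sum_{m=1}^j(\mathcal A^T)^m\mathcal M\mathcal R\,\mathcal X_{j-m}.
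$$

Since $(I-\mathcal P)(\mathcal A^T)^m$ decays geometrically and $\|\mathcal X_j\|\le e^{-\epsilon\mu j}$,

$$
\|(I-\mathcal P)\mathcal X_j\|\le C(e^{-\epsilon j}+\mu e^{-\epsilon\mu j}).
$$

Moreover,

$$
\mathcal P\mathcal X_j=(I\otimes Q)\mathcal P\mathcal X_{j-1}-q\mathcal P\mathcal M\mathcal R(I-\mathcal P)\mathcal X_{j-1}.
$$

Iterating this relation and decreasing $\epsilon$, we find

$$
\|\mathcal X_j-\mathbf 1\pi^T\otimes Q^j\|\le C(e^{-\epsilon j}+\mu e^{-\epsilon\mu j}). \tag{27}
$$

*Step 2: an auxiliary recursion.* Define $w'_i=\mathcal Bw'_{i-1}-\mathcal A^T\mathcal M\eta_i$, with $w'_{-1}=\tilde w_{-1}$. The right-hand side of (27) has a bounded sum over $j$, and $\eta_i$ is bounded in every $L^s$. Hence, in $L^s$,

$$
w'_{k,i}=[\mathcal B^{i+1}\tilde w_{-1}]_k-\mu\sum_{j=0}^iQ^j\sum_\ell\rho_\ell\eta_{\ell,i-j}+O(\mu).
$$

Insert (24). The remainders contribute $O(n^{-1})$, and the terms $\Delta_{\ell,i}$ contribute $O(\sqrt{\mu/n})$ by (20).

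Regroup the block averages by sample time $i'$. For $0\le i'\le i-4n$, the coefficient of $\rho_\ell\gamma^{(2)}(z_{\ell,i'})$ or $\rho_\ell\gamma^{(3)}(z_{\ell,i'})$ is $-\mu$ times an average of matrices $Q^j$ with $|j-(i-i')|\le4n$. Since $n\mu\le1$, this average differs from $Q^{i-i'}$ by at most $Cn\mu e^{-\epsilon\mu(i-i')}$. The other $O(n)$ sample times have coefficients of order $\mu$.

By (20), replacing each block average by the corresponding function of the current sample therefore costs $O(n\mu^{3/2}+\mu\sqrt n)$. With $n=\lceil\mu^{-2/3}\rceil$, all these errors are $O(\mu^{2/3})$. Thus

$$
w'_{k,i}=[\mathcal B^{i+1}\tilde w_{-1}]_k-\mu\sum_{j=0}^iQ^j\bar\gamma_{i-j}+O(\mu^{2/3}) \tag{28}
$$

in every $L^s$. In particular, $\|w'_i\|_{L^s}\le C\sqrt\mu+e^{-\epsilon\mu i}\|\tilde w_{-1}\|$.

*Step 3: random products.* The acceptance rule gives $\|\hat{\mathcal B}_i\|\le1$. Call a block good if all agents accept it and $\hat R_{k,i}\ge R_{u,k}/2$ for all $k$. On a good block, $\|\hat{\mathcal B}_i\|\le1-\epsilon\mu$.

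By Lemma 3, each block is good with probability at least $1/2$. These events are independent for block indices divisible by three. Any $j$ consecutive times contain at least $j/(3n)-2$ complete blocks with such indices. Since $n\mu\le1$,

$$
\mathbb E\|\hat{\mathcal B}_i\cdots\hat{\mathcal B}_{i-j+1}\|^6
\le\Big(\frac{1+e^{-\epsilon\mu n}}2\Big)^{j/(3n)-2}\le Ce^{-\epsilon'\mu j} \tag{29}
$$

for some $\epsilon'>0$.

*Step 4: comparison.* From (19),

$$
\tilde w_i-w_i'=\hat{\mathcal B}_i(\tilde w_{i-1}-w'_{i-1})+(\hat{\mathcal B}_i-\mathcal B)w'_{i-1}.
$$

Lemma 3 gives $\|\hat{\mathcal B}_i-\mathcal B\|_{L^6}\le C\mu^{4/3}$. Iterate this recursion and apply Hölder's inequality with three $L^6$ factors, using (29). The result is

$$
\|\tilde w_i-w_i'\|_{L^2}\le C\mu^{5/6}+C\mu^{1/3}e^{-\epsilon\mu i}\|\tilde w_{-1}\|.
$$

Together with (28), this proves (25).

The stochastic sum in (25) has mean zero. As $i\to\infty$, its mean square tends to

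$$
\mu^2\operatorname{Tr}\big((I-Q^2)^{-1}\bar\Gamma\big)=\mu\mathcal E(\Gamma)+O(\mu^2).
$$

The cross term with the remainder is $O(\mu^{1/2+2/3})$, which proves (26). ∎

### D. Small-Noise Analysis

We now multiply the noises $v_k$ by a common positive factor and keep all other distributions fixed. From here on, $C$ depends neither on this factor nor on $L$.

**Assumption 2.** At each agent, for every monomial $U(u)$ of degree at most two and every $a\in\mathbb R^M$,

$$
|\mathbb E\,U(u)e^{\iota ua}|\le \frac{C}{1+\|a\|^2}.\qquad\blacksquare
$$

By integration by parts, this holds if $u$ has a $C^2$ density whose derivatives of order at most two are integrable against $1+\|u\|^2$. Nondegenerate Gaussians and their finite mixtures are examples. No density is required for $v$ or $\xi$.

Let $S_o$ be the support of $w^o$. Put $\check u_j=u_j$ for $j\in S_o$ and $\check u_j=x_j/q$ otherwise, and let $\check R_k=\mathbb E\check u^T\check u$. This matrix does not depend on the noise. It equals $R_{u,k}$ if $w^o$ has no zero entry.

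**Theorem 2.** Under Assumptions 1 and 2, if $1\le L\le\sigma_{v,k}^{-4/5}$, then

$$
\big\|\Gamma_k-\sigma_{v,k}^2\,q^{2-|S_o|}\check R_k\big\|\le C\sigma_{v,k}^2L^{-1/2}. \tag{30}
$$

Consequently, for every fixed $L$, we have $\mathcal E(\Gamma)=O(\max_k\sigma_{v,k}^2)$ as the noise vanishes.

*Proof.* Write $\sigma=\sigma_{v,k}$, so that $\sigma\le L^{-5/4}$. Every frequency satisfies $\omega^{-1}\le2\sigma L^{1/4}$, and consecutive frequencies are at least $1/2$ apart.

*Step 1: the estimated corrections.* The matrix $K$ does not depend on the distribution of $v$, because every cumulant in it has a regressor entry as an argument. The same is then true of $\nabla G(\theta^o)$. The moments of $z$ are bounded for $\sigma\le1$, so (22) gives $\|\zeta\|_{L^2}\le C$.

By (16) and (18), each entry of $V^o-\nu^o-D^o\zeta$ at frequency $\omega$ has $L^2$ norm at most $C\omega$. At the true parameters, the derivatives of $\mathbb E[e^{\iota\omega d}Y_j\prod_{l\ne j}X_l]$ with respect to $\alpha_m$ ($m\ne j$) and $\beta_j$ are

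$$
-q^{-1}\mathbb E\,u_je^{\iota\omega(v+u_mw_m^o)},\qquad -q^{-1}\mathbb E\,e^{\iota\omega(v+u_jw_j^o)}.
$$

If the index of the correction lies in $S_o$, Assumption 2 bounds the derivative by $C\omega^{-2}$. If $w_m^o=0$, the first derivative is zero, since $\mathbb Eu_j=0$. If $w_j^o=0$, then $\chi_j\equiv\iota\omega$, so the $\beta_j$ entries of $V^o$ and $\nu^o$ and the corresponding row of $D^o$ all vanish. Therefore

$$
\|\Lambda(V^o-\nu^o-D^o\zeta)\|_{L^2}\le\frac CL\sum_\omega\omega^{-2}\le C\sigma^2L^{1/2}\le C\sigma L^{-3/4}. \tag{31}
$$

*Step 2: separating the complete records.* For $l\in S_o$, write

$$
qX_l=(1-f_l)e^{-\iota\omega w_l^ou_l}+\big(f_le^{-\iota\omega w_l^o\xi_l}-\alpha_l\big),
$$

and split $qY_l$ in the same way. For $l\notin S_o$, we have $X_l=1$ and $Y_l=\check u_l$. Let $\mathbb I=\prod_{l\in S_o}(1-f_l)$. Expanding (7) gives

$$
g^o=q^{-|S_o|}\,\mathbb I\,\check u^T\psi_\sigma(v)+g'.
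$$

Each entry $g'_j$ is the imaginary part of a sum of a bounded number of terms of the form

$$
\Xi=\frac1L\sum_\omega\frac{U\,W(\omega)}{\omega}\,e^{\iota\omega(v+u_Sw_S^o)},\qquad \emptyset\ne S\subseteq S_o.
$$

Here $U\in\{1,u_j\}$, while $W(\omega)$ depends only on $(F,\xi)$ and satisfies $|W(\omega)|\le C(1+|\xi_j|)$.

Condition on $(F,\xi,v)$ and apply Assumption 2. Since $w_S^o\ne0$ and the frequencies are separated,

$$
\mathbb E|\Xi|^2\le\frac{C\sigma^2L^{1/2}}{L^2}\sum_{\omega,\omega'}\frac1{1+(\omega-\omega')^2}\le C\sigma^2L^{-1/2}. \tag{32}
$$

Let $g^{\rm c}=q^{-|S_o|}\mathbb I\,\check u^Tv$. Under the same conditioning, $\check u_lU$ is a polynomial in $u$ of degree at most two. Hence

$$
\|\mathbb E\,g^{\rm c}\,\Xi\|\le\frac{C\sigma}L\sum_\omega\omega^{-3}\le C\sigma^4L^{3/4}\le C\sigma^2L^{-1/2}. \tag{33}
$$

*Step 3: the covariance.* The inequality $|\sin a-a|\le|a|^3/6$ gives $\|\psi_\sigma(v)-v\|_{L^2}\le C\sigma L^{-1/2}$. With (31), it follows that

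$$
\gamma_k=\frac q{c_\psi}(g^{\rm c}+g'+g''),\qquad \|g''\|_{L^2}\le C\sigma L^{-1/2}.
$$

The variables $\mathbb I$, $\check u$ and $v$ are independent, so $\mathbb Eg^{\rm c}(g^{\rm c})^T=\sigma^2q^{-|S_o|}\check R_k$. Every other term of $\mathbb E\gamma_k\gamma_k^T$ is $O(\sigma^2L^{-1/2})$, by (32), (33) and Cauchy–Schwarz. Equation (6) completes the proof. ∎

### E. Optimality

Suppose now that $u$ and $v$ are Gaussian and that $w^o$ has no zero entry. Let $J_k$ be the Fisher information about $w^o$ in one record $(F,x,d)$ of agent $k$. Thus the mask is revealed, and the distributions of $u,v,\xi$ are known.

A fusion center with $T$ such records per agent has Cramér–Rao bound $T^{-1}\operatorname{Tr}[(\sum_kJ_k)^{-1}]$. By the van Trees inequality [19], this is also an asymptotic lower bound on the worst-case MSD of any estimator, biased or not, over any neighborhood of $w^o$.

**Theorem 3.** In this setting, let $1\le L\le\min_k\sigma_{v,k}^{-4/5}$.

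(a) Let $\gamma_k'$ be any zero-mean, square-integrable function of $(F,x,d)$ whose cross-covariance with the score is $qR_{u,k}$. That is, its mean responds to a change of model with the gain appearing in (3). Its covariance $\Gamma_k'$ then satisfies

$$
\mathcal E(\Gamma)\le(1+CL^{-1/2})\,\mathcal E(\Gamma').
$$

(b) Suppose $\rho_k$ is proportional to $\sigma_{v,k}^{-2}$. Run Algorithm 1 with $\mu=T^{-5/6}$, and let $\bar w_{k,T}$ be the average of $w_{k,i}$ over $T_0\le i<T$, where $T_0=\lceil T^{9/10}\rceil$. Then, at every agent,

$$
\lim_{T\to\infty}T\,\mathbb E\|\bar w_{k,T}-w^o\|^2\le(1+CL^{-1/2})\operatorname{Tr}\Big[\Big(\sum_\ell J_\ell\Big)^{-1}\Big]. \tag{34}
$$

Part (a) uses Godambe's bound for estimating functions [17], and part (b) uses iterate averaging [18]. The weight condition in (b) holds, for example, with equal noise powers, equal step-sizes and a doubly stochastic $A$. With the largest admissible $L$, both factors are $1+O(\max_k\sigma_{v,k}^{2/5})$.

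*Proof.* The distribution of $(F,x)$ does not depend on $w^o$. Given $(F,x)$ with missing set $S$, the response is Gaussian with mean $\mathbb E[u\mid u_{S^c}]w^o$ and variance

$$
\sigma_v^2+(w_S^o)^T\operatorname{cov}(u_S\mid u_{S^c})\,w_S^o.
$$

For $S=\emptyset$, the information is $R/\sigma_v^2$. For $S\ne\emptyset$, the variance is bounded below independently of $\sigma_v$, so the information is bounded. Hence

$$
\frac{q^MR_{u,k}}{\sigma_{v,k}^2}\le J_k\le(1+C\sigma_{v,k}^2)\frac{q^MR_{u,k}}{\sigma_{v,k}^2}. \tag{35}
$$

The matrix Cauchy–Schwarz inequality gives $\Gamma'_k\ge q^2R_{u,k}J_k^{-1}R_{u,k}$. With (30) and (35), this yields $\Gamma_k\le(1+CL^{-1/2})\Gamma_k'$, which proves (a).

For (b), average (25) over $T_0\le i<T$. The initial condition contributes an exponentially small term. The remainder is $O(T^{-5/9})=o(T^{-1/2})$ in $L^2$. Up to sign, the coefficient of $\bar\gamma_j$ in the average is

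$$
\frac{H^{-1}\big(Q^{\max(T_0-j,\,0)}-Q^{T-j}\big)}{T-T_0}.
$$

It is $O(1/T)$ for all $j$, and it equals $(H^{-1}+o(1))/T$ uniformly for $T_0\le j\le T-T_0$. The limit in (34) is therefore $\operatorname{Tr}(H^{-1}\bar\Gamma H^{-1})$. The start-up blocks use only $o(T)$ additional samples.

For the stated weights, (30) gives

$$
H^{-1}\bar\Gamma H^{-1}\le(1+CL^{-1/2})\Big(q^M\sum_k\sigma_{v,k}^{-2}R_{u,k}\Big)^{-1}.
$$

Combining this with (35) proves (34). ∎

**Remark 2.** Theorems 2 and 3 take the limit $\mu\to0$ first. The admissible step-sizes and the remainders in Theorem 1 may depend on the noise level and on $L$. Our assumptions are stronger than those of [1] in requiring i.i.d. data, moments of all orders, and independent replacement entries. We do not claim that $\mathcal E(\Gamma)$ is smaller than the value given by (4) when the noise is large.

## V. Design Example

Let $u$ and $\xi$ be standard Gaussian vectors at every agent, and let $0<p<1$. Then $x$ is standard Gaussian and independent of the mask. No test based on the regressors, including the one used for the centralized baselines in [1], carries any information about the missing positions.

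Take a doubly stochastic $A$, equal step-sizes $\mu$, a common noise variance $\sigma_v^2$, and a model with no zero entry. Given the missing set $S$, the vector $u_S$ is independent of $x$, so

$$
\mathbb E\big[\|x\|^2((u-x)w^o)^2\,\big|\,S\big]=M\|w_S^o\|^2+(M+2)\|w_S^o\|^2.
$$

Averaging over $S$ and subtracting the squared mean gives $\operatorname{Tr}Z_k=p(2M+2-p)\|w^o\|^2$. To first order in $\mu$, expression (4) becomes

$$
\mathrm{MSD}^{\rm mATC}=\frac{\mu}{2Nq}\Big[M\sigma_v^2+p(2M+2-p)\|w^o\|^2\Big].
$$

This value already treats $\sigma_\xi^2$ as perfectly estimated. For Algorithm 1 with $L\le\sigma_v^{-4/5}$, Theorems 1 and 2 give, to the same order,

$$
\mathrm{MSD}=\frac{\mu M\sigma_v^2}{2Nq^{M-1}}\big(1+O(L^{-1/2})\big).
$$

Both strategies have the transient matrix (3). The ratio of the first MSD to the second is

$$
q^{M-2}\Big[1+\frac{p(2M+2-p)}{M}\,\frac{\|w^o\|^2}{\sigma_v^2}\Big]\big(1+O(L^{-1/2})\big)
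$$

for large $L$, and it grows linearly with the signal-to-noise ratio. The factor $q^{M-2}$ reflects the scarcity of complete records, so the gain appears only at higher signal-to-noise ratios when $M$ is large. By Theorem 3, this factor is unavoidable for small Gaussian noise, even if the mask is revealed.

## VI. Conclusions

The error floor of the de-regularized diffusion strategy can be removed without knowing which regressor entries are missing or how they were replaced. Fourth-order moments determine the noise powers for every regressor distribution in the model, and a corrected sinusoidal update suppresses the incomplete records. The resulting strategy is globally mean-square stable for small step-sizes. For smooth regressor densities, its first-order MSD vanishes with the measurement noise. For Gaussian data and a model with no zero entry, hiding the missing positions costs nothing to leading order in the noise power. Efficiency at a fixed noise level, and the case of unknown $p$, are not addressed here.
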